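\documentclass[onecolumn,journal]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\bF}{\mathbb{F}}
\newcommand{\bV}{\mathbb{V}}
\newcommand{\bU}{\mathbb{U}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}

\begin{document}

\title{The Optimal Worker Overhead of Universal Private Gradient-Type Computation over Every Finite Field}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A master wants the sum $g(X_1)+\dots+g(X_K)$ from workers who each evaluate $g$ once, and no single worker may learn anything about the inputs. For $g$ of degree $d$, Harmonic Coding uses $(d-1)K+2$ workers, which is optimal among linear schemes over large fields of characteristic greater than $d$. We remove both assumptions on the field. Over $\bF_q$, write $d=a(q-1)+r$ with $1\le r\le q-1$. We prove that a linear scheme serving all functions of degree at most $d$, in at least $d$ variables, needs $(rq^a-1)K+2q^a$ workers. In high dimension, nonlinear schemes need as many. We meet this bound up to a term independent of $K$ in all cases, and exactly when $r\le q-3$ or when $q$ and $K$ are both even. We also treat linear schemes designed for a single function. For even $K$, every Boolean function of degree $d$ needs exactly $(2^{d-1}-1)K+2^d$ workers. In characteristic $p$, every function whose degree $\delta$ over the prime field satisfies $1\le\delta\le p-3$ needs exactly $(\delta-1)K+2$, however large its ordinary degree is.
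\end{abstract}

\section{Introduction}

Many distributed tasks apply one function to every block of a dataset and add the results:
\begin{align}\label{eq:def}
f(X_1,\dots,X_K)=g(X_1)+\dots+g(X_K).
\end{align}
Yu and Avestimehr \cite{harmonic} called such tasks \emph{gradient-type computation}. They asked how many workers are needed if each evaluates $g$ on one coded block that reveals nothing about the dataset. For $g$ of degree $d$, their Harmonic Coding uses $(d-1)K+2$ workers, compared with $dK+1$ for Lagrange Coded Computing \cite{lcc} and $(d+1)K$ for Shamir's scheme \cite{shamir}.

Their answer rests on two assumptions. The construction needs a large field: over a prime field $\bF_p$, it needs $p\ge K+d+1$. The converse for general $g$ needs characteristic greater than $d$. The second assumption is essential, since \cite{harmonic} shows that the $p$th power in characteristic $p$ needs only two workers. These assumptions exclude Boolean functions and most functions over binary extension fields. In those cases it is not even clear which property of $g$ determines the cost.

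We determine the optimal number of workers per input, as $K$ grows, for \emph{universal} schemes over every finite field and for every degree. A universal scheme serves all functions up to a given degree with the same encoding. Over $\bF_q$, with $d=a(q-1)+r$ and $1\le r\le q-1$, the governing quantity is
\begin{align}\label{eq:N0}
N_0\triangleq(rq^a-1)K+2q^a .
\end{align}
It is a lower bound for linear universal schemes when the blocks have dimension at least $d$, and for all universal schemes when the dimension is large. We give linear schemes that exceed it by at most a term independent of $K$, and that attain it when $r\le q-3$ or when $q$ and $K$ are even. For $d<q$, formula \eqref{eq:N0} is the count of Harmonic Coding. Beyond that point, the cost grows exponentially with the degree.

We then consider linear schemes tailored to a single $g$. Over $\bF_2$, the bound \eqref{eq:N0} holds for every $g$ of degree $d$. In characteristic $p$, the count of Harmonic Coding is exact once $d$ is replaced by the degree of $g$ over $\bF_p$, provided that this degree is at most $p-3$. For every function that is not affine over $\bF_p$, we find the optimum within a factor that depends only on the field.

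The construction has two steps. We first make the telescoping sum of Harmonic Coding periodic, so that the field need not grow with $K$. We then sum over a random subspace, which lowers the degree by $q-1$ for each dimension. For the converse, we combine all the keys into one linear form $\zeta$ over an extension field. The degree of $\zeta^s$ is at most the sum of the base-$q$ digits of $s$, so validity constrains exponentially many consecutive powers of $\zeta$. Privacy allows us to divide by $\zeta$, and each power then contributes $K$ independent functions on the set of workers.

\noindent\textbf{Related Work.}
Coded computing over small fields has been studied by changing the representation of a Boolean function \cite{boolean}, by using algebraic geometry codes \cite{soto}, and by using Reed--Muller codes under a different notion of privacy \cite{deng}. For $K=1$, our problem is a form of instance hiding \cite{bf}, governed by the minimum distance of generalized Reed--Muller codes. Our use of digit sums comes from the derivation of that distance from the BCH bound \cite{klp}.

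The closest results for general $K$ come from quantum coding. Linear schemes with $q=2$ and $d=3$ correspond to the triorthogonal matrices of Bravyi and Haah \cite{bh}, whose construction has length $3K+8$ for even $K$. A lower bound of $2K$ appears in \cite{nh}, and the length $3K+8$ was recently shown to be optimal (see \cite{redundancy} and its references). We claim no novelty for that case. The qutrit codes of \cite{ps} attain the value $2K+6$ that \eqref{eq:N0} takes at $q=d=3$, for $K\equiv1\pmod 3$. These results and Harmonic Coding are thus instances of one formula. For single functions, we use standard facts about linearly invariant spaces of functions \cite{bs,ks}, which we reprove in the form needed, and a theorem of Lovitz and Petrov \cite{lp}.

\section{Problem Formulation}\label{sec:model}

Let $\bF$ be a field with $p^e$ elements, let $\bV=\bF^m$, and let $\bU$ be a nonzero vector space over $\bF$. The inputs are $X_1,\dots,X_K\in\bV$, where $K\ge1$, and $g$ maps $\bV$ to $\bU$. A randomized encoder gives worker $i\in[N]$ a block $\tilde X_i\in\bV$, and the worker returns $g(\tilde X_i)$. A scheme is \emph{valid} for $g$ if a decoder that sees only these $N$ results always outputs \eqref{eq:def}. It is \emph{private} if the distribution of each individual $\tilde X_i$ does not depend on the inputs. This is the model of \cite{harmonic}, with no assumption on $\bF$.

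Every $g$ is represented by a unique polynomial with individual degrees less than $|\bF|$, and the \emph{monomials of $g$} are those of this polynomial. For a subfield $\bF_q\subseteq\bF$, let $s_q(n)$ be the sum of the base-$q$ digits of $n$, and define
\begin{align*}
\deg_q g\triangleq\max\Big\{\sum_j s_q(n_j)\;:\;\prod_j x_j^{n_j}\text{ is a monomial of }g\Big\}.
\end{align*}
For $q=|\bF|$ this is the total degree. In general, $\deg_q g\le d$ if and only if $g$ is a linear combination of products of at most $d$ functions $x_j^{q^i}$. These functions span the $\bF_q$-linear maps $\bV\to\bF$. Hence $\deg_q g$ is the degree of $g$ when $\bV$ is regarded as a vector space over $\bF_q$.

Let $\cG(q,d)$ be the class of functions with $\deg_q g\le d$. A scheme is \emph{universal} for $\cG(q,d)$ if one encoder is valid for the whole class. A reader interested only in total degree may take $\bF=\bF_q$.

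In a \emph{linear} scheme, the encoder draws independent uniform keys $Z_1,\dots,Z_{R-K}\in\bV$. Write $Y=(X_1,\dots,X_K,Z_1,\dots,Z_{R-K})$, and $x\cdot Y=\sum_j x_jY_j$ for $x\in\bF^R$. Worker $i$ receives $v_i\cdot Y$ for a fixed $v_i\in\bF^R$, and the decoder outputs $\sum_i c_i\,g(\tilde X_i)$ for fixed $c_i\in\bF$. In a linear universal scheme, the $c_i$ do not depend on $g$ either.

The inputs correspond to the unit vectors $e_1,\dots,e_K$. We call the last $R-K$ coordinates of a point its \emph{key part}. A linear scheme is private if and only if every nonzero $v_i$ has a nonzero key part. Give weight $\lambda=1$ to each $e_k$ and weight $\lambda=-c_i$ to each $v_i$, keeping repeated points separate. Validity then reads
\begin{align}\label{eq:valid}
\sum_x\lambda(x)\,g(x\cdot Y)=0\qquad\text{for all }Y\in\bV^R.
\end{align}
We say that a weighted family of points \emph{annihilates} a function $h$ if $\sum_x\lambda(x)h(x)=0$.

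\section{Main Results}

Our first theorem concerns universal schemes.

\begin{theorem}\label{thm:main}
Let $\bF_q$ be a subfield of $\bF$, let $d=a(q-1)+r$ with $a\ge0$ and $1\le r\le q-1$, and let $N_0=(rq^a-1)K+2q^a$.
\begin{enumerate}
\item[(a)] There is a private linear scheme, universal for $\cG(q,d)$, with at most $(rq^a-1)K+3rq^a$ workers. There is one with at most $N_0$ workers in each of the following cases:
\begin{itemize}
\item[(i)] $q$ is odd and $r\le\max\{1,q-3\}$;
\item[(ii)] $q$ is even and $r\le q-2$;
\item[(iii)] $q$ and $K$ are even.
\end{itemize}
\item[(b)] If $m\ge d$, every private linear scheme that is universal for $\cG(q,d)$ has at least $N_0$ workers. If $m\ge K+2N_0$, the same holds for every private universal scheme, even with a nonlinear encoder and with nonlinear decoders that depend on $g$.
\end{enumerate}
\end{theorem}

\begin{remark}
Take $\bF=\bF_q$ and $m\ge d$. The count $(d-1)K+2$ is attained for every $K$ as soon as $q\ge d+3$, and no linear universal scheme attains it when $q\le d$. Over $\bF_2$, the number of workers per input tends to $1,3,7,15,\dots$ for $d=2,3,4,5,\dots$. Over $\bF_3$ it tends to $1,2,5,8,17,\dots$.
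\end{remark}

\begin{remark}
The bounds depend on $q$ but not on $\bF$. For example, functions of binary degree $d$ cost exponentially many workers even over a very large field of characteristic two. As in \cite{harmonic}, the workers evaluate $g$ on its own domain. Asking them to evaluate an extension of $g$ on larger symbols is a different task.
\end{remark}

Next, let $N_g$ be the least number of workers in a private linear scheme that is valid for one given $g$. Define the \emph{cyclic degree}
\begin{align*}
d^\circ(g)\triangleq\max_{M}\ \min_{0\le j<e}\ \deg\big(M^{p^j}\big),
\end{align*}
where $M$ ranges over the monomials of $g$, and $\deg$ is the total degree after reduction by $x^{|\bF|}=x$.

\begin{theorem}\label{thm:specific}
Let $g$ be nonconstant, and let $\delta=\deg_p g$.
\begin{enumerate}
\item[(a)] We have $N_g\ge(\delta-1)K+2$. Equality holds if $p\ge\delta+3$. More generally, it holds if $\deg_q g=\delta$ for some subfield $\bF_q$ with $q\ge\delta+3$.
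\item[(b)] If $\bF=\bF_2$, then $N_g\ge(2^{\delta-1}-1)K+2^\delta$. Equality holds for even $K$, and the gap is at most $2^{\delta-1}$ for odd $K$.
\item[(c)] If $\delta\ge2$ and $A=\lfloor d^\circ(g)/(|\bF|-1)\rfloor$, then
\begin{align*}
\tfrac14|\bF|^{A}K\le N_g\le\big(|\bF|^{A+1}-1\big)K.
\end{align*}
\end{enumerate}
\end{theorem}

\begin{remark}
The $p$th power example of \cite{harmonic} has $\delta=1$. For another example, let $g(x)=x^{p^2+p+1}$, with $p\ge7$ and $e\ge3$. Harmonic Coding calls for $(p^2+p)K+2$ workers, while the optimum is $2K+2$.
\end{remark}

The same method settles, for all $q$, $d$ and $K$, the evaluation problem of \cite{lcc} with privacy against single workers and no faults. There the master must recover each $g(X_k)$ separately, each as a linear combination of the results.

\begin{theorem}\label{thm:batch}
Let $\bF_q$ be a subfield of $\bF$, let $m\ge d\ge1$, and write $d=\alpha(q-1)+\beta$ with $0\le\beta\le q-2$. The least number of workers in a private linear scheme that recovers $g(X_1),\dots,g(X_K)$, universally for $\cG(q,d)$, is
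\begin{align*}
\big((\beta+1)q^\alpha-1\big)K+q^\alpha .
\end{align*}
\end{theorem}

Section \ref{sec:ach} proves the upper bounds in the three theorems, and Section \ref{sec:conv} proves the lower bounds.

\section{Achievability Scheme}\label{sec:ach}

\subsection{Example for $q=5$}

Let $g$ be quadratic over $\bF_5$, and let $K$ be arbitrary. Starting from a key $P_0=Z$, put
\begin{align*}
P_k=2P_{k-1}-X_k,\qquad Q_k=3P_{k-1}-2X_k .
\end{align*}
Every $P_k$ and $Q_k$ contains $Z$ with a nonzero coefficient. The blocks $X_k,P_{k-1},P_k,Q_k$ form an arithmetic progression, so the third difference of $g$ along them vanishes:
\begin{align*}
g(X_k)=3g(P_{k-1})-3g(P_k)+g(Q_k).
\end{align*}
Summing over $k$ gives
\begin{align}\label{eq:example}
\sum_k g(X_k)=3g(P_0)-3g(P_K)+\sum_k g(Q_k).
\end{align}
This uses $K+2$ workers. The same step serves every $k$, so five field elements suffice.

Now let $g$ have degree $6$, and draw a second key $Z'$. The function $G(x)=\sum_{t\in\bF_5}g(x+tZ')$ has degree at most $2$, because $\sum_t t^i=0$ for $0\le i\le3$. Applying \eqref{eq:example} to $G$ gives a relation among $5(2K+2)$ values of $g$. Of these, $K$ are the values $g(X_k)$, and all the other arguments are masked. The scheme has $9K+10=N_0$ workers.

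\subsection{General Scheme}

A \emph{design of degree $d$} is a finite family of points of $\bF_q^R$, with weights in $\bF_q$, such that
\begin{itemize}
\item it consists of $e_1,\dots,e_K$, each of weight $1$, and of points with nonzero key part;
\item it annihilates every polynomial of total degree at most $d$.
\end{itemize}
If $g\in\cG(q,d)$, then for each $Y$ the map $x\mapsto g(x\cdot Y)$ is a polynomial of degree at most $d$ on $\bF_q^R$. By \eqref{eq:valid}, a design with $n$ points therefore gives a private linear universal scheme with $n-K$ workers.

We use two standard families of weights. For a nonempty $T\subseteq\bF_q$, the \emph{interpolation weights}
\begin{align}\label{eq:interp}
\mu(t)=\prod_{t'\in T\setminus\{t\}}(t-t')^{-1},\qquad t\in T,
\end{align}
annihilate all polynomials of degree at most $|T|-2$. The constant weight $1$ on $\bF_q^a$ annihilates all polynomials of degree less than $a(q-1)$, since each of their monomials has an exponent less than $q-1$.

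Weights can be multiplied. Suppose that $\lambda$ annihilates degree at most $i$ and that $\nu$, on a separate set of variables, annihilates degree at most $j$, where $i,j\ge-1$. Then $\lambda(x)\nu(y)$ annihilates degree at most $i+j+1$. Indeed, any such monomial has degree at most $i$ in $x$ or degree at most $j$ in $y$. If $\lambda$ is a design and $\nu(0)=1$, the product is again a design, with the new coordinates serving as keys.

It remains to find designs of low degree. The following lemma is proved in Appendix \ref{app:base}.

\begin{lemma}\label{lem:base}
In cases (i)--(iii) of Theorem \ref{thm:main}, there is a design of degree $r$ with $rK+2$ points. For all $q$ and $K$, there is a design of degree $1$ with at most $K+3$ points.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:main}(a)]
In cases (i)--(iii), multiply the design of degree $r$ by the constant weight on $\bF_q^a$. The result has degree $r+a(q-1)=d$, and it has $q^a(rK+2)=N_0+K$ points.

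In general, take interpolation weights on $r$ elements of $\bF_q$ including $0$, scaled so that $0$ has weight $1$. Their product with the constant weight on $\bF_q^a$ has $rq^a$ points and annihilates degree at most $d-2$. Multiplying it by the design of degree $1$ gives a design of degree $d$ with at most $rq^a(K+3)$ points.
\end{proof}

The upper bounds in Theorem \ref{thm:specific}(a) and (b) are special cases of Theorem \ref{thm:main}(a), with $d=\delta$.

For Theorem \ref{thm:specific}(c), give the workers the blocks $X_k+\sum_{j=1}^{A+1}t_jZ_j$, for all $k$ and all nonzero $t\in\bF^{A+1}$. Each monomial $M$ of $g$ has a power $M^{p^i}$ of degree less than $(A+1)(|\bF|-1)$. For each $k$, the values of this power sum to zero over all $t\in\bF^{A+1}$. The map $y\mapsto y^{p^i}$ is additive and injective, so the values of $M$ also sum to zero. The master therefore outputs the negative of the sum of all results.

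For Theorem \ref{thm:batch}, let $z$ be the unit vector of a key, and choose $T\subseteq\bF_q$ of size $\beta+2$ containing $0$ and $1$. The points $e_k+t(z-e_k)$, for $k\in[K]$ and $t\in T$, number $(\beta+1)K+1$. For each $k$, scaled interpolation weights on the $k$th line give $e_k$ weight $1$ and annihilate degree at most $\beta$. Multiplying by the constant weight on $\bF_q^\alpha$ raises this degree to $d$. Each $g(X_k)$ is then recovered, using $q^\alpha((\beta+1)K+1)-K$ workers in total.

\section{Converse}\label{sec:conv}

\subsection{Universal Schemes}

For $j\ge0$, let $w_j-1$ be the least nonnegative integer with base-$q$ digit sum $j$. Explicitly,
\begin{align*}
w_j=(\beta+1)q^\alpha\quad\text{and}\quad w_{j+1}-w_j=q^\alpha,\qquad\text{where } j=\alpha(q-1)+\beta,\ \ 0\le\beta\le q-2 .
\end{align*}
The differences $w_{j+1}-w_j$ are nondecreasing. In the notation of Theorem \ref{thm:main}, $w_{d-1}=rq^a$ and $w_d-w_{d-1}=q^a$. The converse rests on the following lemma, proved in Appendix \ref{app:key}.

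\begin{lemma}\label{lem:key}
Let $D$ be a set of $n\ge1$ affinely independent points of $\bF^R$. Let $W$ be a finite family of points outside the affine span of $D$.
\begin{enumerate}
\item[(a)] Let $j\ge0$. If every $h:\bF^R\to\bF$ with $\deg_q h\le j$ that vanishes on $W$ also vanishes on $D$, then
\begin{align*}
|W|\ge(w_j-1)n+(w_{j+1}-w_j).
\end{align*}
\item[(b)] Let $d\ge1$. If some choice of nonzero weights on $D\cup W$ annihilates every $h$ with $\deg_q h\le d$, then
\begin{align*}
|W|\ge(w_{d-1}-1)n+2(w_d-w_{d-1}).
\end{align*}
\end{enumerate}
\end{lemma}

We will use part (b) in a form that makes no demand on constant functions.

\begin{lemma}\label{lem:use}
Let $x_1,\dots,x_K\in\bF^R$ be linearly independent, and let each of $y_1,\dots,y_N\in\bF^R$ be zero or lie outside their linear span. Suppose that there are $c_i\in\bF$ with
\begin{align}\label{eq:identity}
\sum_k h(x_k)=\sum_i c_i\,h(y_i)\qquad\text{whenever }\deg_q h\le d\text{ and }h(0)=0 .
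\end{align}
Then $N\ge N_0$.
\end{lemma}

\begin{proof}
Let $W$ consist of those $y_i$ with $y_i\ne0$ and $c_i\ne0$, weighted by $-c_i$. Give each $x_k$ weight $1$. Give the origin the weight that makes all weights sum to zero, so that constants are annihilated too. Let $D$ consist of the $x_k$, together with the origin if its weight is nonzero. Lemma \ref{lem:key}(b) applies with $n\ge K$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(b)]
It suffices to use scalar-valued $g$. First consider a linear scheme, with $m\ge d$. The functions on $\bF^R$ with $\deg_q h\le d$ are spanned by the products $h(x)=\prod_{j=1}^{l}x_{i_j}^{q^{n_j}}$ with $l\le d$. Such a product equals $g(x\cdot Y)$, where $g(u)=\prod_{j=1}^l u_j^{q^{n_j}}$ and $Y$ is chosen so that $(x\cdot Y)_j=x_{i_j}$. Thus \eqref{eq:valid} gives \eqref{eq:identity}, with $x_k=e_k$ and $y_i=v_i$.

Now let the scheme be arbitrary, let $m\ge K+2N_0$, and suppose that $N<N_0$. Fix one possible encoding of the all-zero dataset, and let $\pi:\bV\to\bV'$ be the quotient by the span of its $N$ blocks. Then $\dim\bV'>K+N_0$.

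Draw the inputs uniformly. Every nontrivial linear combination of the $\pi(X_k)$ is uniform on $\bV'$, and by privacy it is independent of each $\pi(\tilde X_i)$. The probability that some such combination equals $0$ or some $\pi(\tilde X_i)$ is at most $(N+1)|\bF|^K/|\bV'|<1$. Fix an outcome where this does not happen, and put $x_k=\pi(X_k)$ and $y_i=\pi(\tilde X_i)$. The $x_k$ are independent, and each $y_i$ is zero or lies outside their span.

Let $h:\bV'\to\bF$ satisfy $\deg_q h\le d$ and $h(0)=0$, and take $g=h\circ\pi$. On the fixed encoding of the zero dataset, all results are zero and the correct output is zero. So the decoder for $g$ maps $(0,\dots,0)$ to $0$. It follows that $h(y_1)=\dots=h(y_N)=0$ implies $\sum_k h(x_k)=0$. Hence the linear functional $h\mapsto\sum_k h(x_k)$ is a combination of the functionals $h\mapsto h(y_i)$. This is \eqref{eq:identity}, and Lemma \ref{lem:use} contradicts $N<N_0$.
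\end{proof}

For Theorem \ref{thm:batch}, the substitution used above for linear schemes expresses each $h(e_k)$ as a fixed combination of the $h(v_i)$, for all $h$ with $\deg_q h\le d$. No $v_i$ lies in the affine span of the $e_k$. Lemma \ref{lem:key}(a), with $j=d$, gives the required bound.

\subsection{Schemes for a Single Function}

The \emph{type} of a monomial $\prod_t x_t^{n_t}$ is the vector $\tau=(\tau_0,\dots,\tau_{e-1})$, where $\tau_j$ is the sum of the $j$th base-$p$ digits of the exponents $n_t$. We read indices of types modulo $e$.

Let $\overline\bF$ be an algebraic closure of $\bF$. Let $\cL_j$ be the $\overline\bF$-span of the functions $x_1^{p^j},\dots,x_R^{p^j}$ on $\bF^R$, which depends only on $j$ modulo $e$. Let $\cL^\tau$ be the span of all products with $\tau_j$ factors from $\cL_j$ for each $j$. A \emph{merge at $j$}, allowed when $\tau_j\ge p$, subtracts $p$ from $\tau_j$ and adds $1$ to $\tau_{j+1}$. The next two lemmas are proved in Appendices \ref{app:type} and \ref{app:cyclic}.

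\begin{lemma}\label{lem:type}
Suppose that a linear scheme is valid for $g$, and that $\tau$ is obtained from the type of a monomial of $g$ by zero or more merges. Then the weights of the scheme annihilate $\cL^\tau$.
\end{lemma}

\begin{lemma}\label{lem:cyclic}
If $A$ is an integer with $d^\circ(g)\ge A(|\bF|-1)$ and $|\bF|^A>4$, then $N_g\ge|\bF|^AK/4$.
\end{lemma}

A finite family of nonzero vectors \emph{splits} if it can be partitioned into two nonempty parts whose spans meet only in $0$. We use the following published result.

\begin{lemma}[Splitting theorem, Lovitz and Petrov \cite{lp}]\label{lem:lp}
Over any field, consider $n\ge2$ nonzero tensors $x_{i,1}\otimes\dots\otimes x_{i,\delta}$, $i\in[n]$, where $\delta\ge2$. Let $\rho_j$ be the dimension of the span of $x_{1,j},\dots,x_{n,j}$. If the family does not split, its span has dimension at least $1+\sum_j(\rho_j-1)$.
\end{lemma}

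\begin{proof}[Proof of the lower bounds in Theorem \ref{thm:specific}]
(a) Choose a monomial of $g$ whose type satisfies $\sum_j\tau_j=\delta$. Let $x^{(j)}$ be the coordinatewise $p^j$th power of $x$, and put $t(x)=\bigotimes_j(x^{(j)})^{\otimes\tau_j}$. Lemma \ref{lem:type} gives $\sum_x\lambda(x)t(x)=0$. Discard the workers with $v_i=0$ or $c_i=0$. The remaining workers have nonzero key parts.

If $\delta=1$, the relation needs a worker to cancel the inputs, and a second worker to cancel the key part of the first. So $N\ge2$.

Let $\delta\ge2$. By splitting repeatedly, partition the tensors into parts that do not split and whose spans form a direct sum. The relation holds within each part, so a part with $n'$ tensors spans at most $n'-1$ dimensions. Suppose that the part contains $K'\ge1$ inputs. The tensors $t(e_k)$ are independent, so the part also contains a worker. Its points therefore span at least $K'+1$ dimensions, and so do their images under $x\mapsto x^{(j)}$. Lemma \ref{lem:lp} gives $n'-1\ge1+\delta K'$. Summing over the parts that contain inputs gives $N+K\ge\delta K+2$.

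(b) Here a type is a single number, and a merge lowers it by one. By Lemma \ref{lem:type}, the scheme annihilates every monomial of degree between $1$ and $\delta$. Apply Lemma \ref{lem:use} with $q=2$ and $d=\delta$.

(c) If $|\bF|^A\le4$, part (a) gives $N_g\ge K\ge|\bF|^AK/4$. Otherwise apply Lemma \ref{lem:cyclic}.
\end{proof}

\section{Conclusion}

For universal schemes on blocks of sufficiently large dimension, the optimal number of workers per input tends to $rq^a-1$, where $d=a(q-1)+r$. We close with a consequence and with the cases that remain open.

\subsection{Binary Matrices with Even Overlaps}

Consider a binary matrix with $K\ge1$ rows of odd weight, in which any $j$ distinct rows have an even overlap, for $2\le j\le d$. Suppose that every nonzero column has a $1$ in some row of even weight. Its columns satisfy \eqref{eq:identity} with $q=2$, so there are at least $(2^{d-1}-1)K+2^d$ of them. Our designs attain this length for even $K$. This extends the optimality of the Bravyi--Haah length $3K+8$ from triple overlaps to overlaps of every order.

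\subsection{Remaining Cases}

Outside cases (i)--(iii), Theorem \ref{thm:main} leaves the additive term undetermined. For a single function not covered by Theorem \ref{thm:specific}(a) or (b), we have not determined the exact cost per input. Finally, all our results concern privacy against single workers, with every worker responding. We do not treat collusion or stragglers.

\begin{thebibliography}{99}

\bibitem{harmonic} Q.~Yu and A.~S. Avestimehr, ``Harmonic coding: An optimal linear code for privacy-preserving gradient-type computation,'' arXiv:1904.13206, 2019.

\bibitem{lcc} Q.~Yu, S.~Li, N.~Raviv, S.~M.~M. Kalan, M.~Soltanolkotabi, and A.~S. Avestimehr, ``Lagrange coded computing: Optimal design for resiliency, security and privacy,'' arXiv:1806.00939, 2018.

\bibitem{shamir} A.~Shamir, ``How to share a secret,'' \emph{Commun. ACM}, vol.~22, pp.~612--613, 1979.

\bibitem{boolean} C.-S. Yang and A.~S. Avestimehr, ``Coded computing for secure Boolean computations,'' arXiv:2001.08720, 2020.

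\bibitem{soto} P.~Soto, ``Optimal secure coded distributed computation over all fields,'' arXiv:2504.18038, 2025.

\bibitem{deng} Z.~Deng, V.~Ramkumar, and N.~Raviv, ``Perfect subset privacy in polynomial computation via Reed--Muller information super-sets,'' arXiv:2405.05567, 2024.

\bibitem{bf} D.~Beaver and J.~Feigenbaum, ``Hiding instances in multioracle queries,'' in \emph{Proc. STACS}, 1990.

\bibitem{klp} T.~Kasami, S.~Lin, and W.~W. Peterson, ``New generalizations of the Reed--Muller codes, Part I: Primitive codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~14, pp.~189--199, 1968.

\bibitem{bh} S.~Bravyi and J.~Haah, ``Magic-state distillation with low overhead,'' \emph{Phys. Rev. A}, vol.~86, 052329, 2012.

\bibitem{nh} S.~Nezami and J.~Haah, ``Classification of small triorthogonal codes,'' arXiv:2107.09684, 2021.

\bibitem{redundancy} ``A lower bound on the length of binary triorthogonal codes via classical redundancy,'' arXiv:2612.41005.

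\bibitem{ps} S.~Prakash and T.~Saha, ``Low overhead qutrit magic state distillation,'' \emph{Quantum}, 2025.

\bibitem{bs} M.~Bardoe and P.~Sin, ``The permutation modules for $GL(n+1,\bF_q)$ acting on $\mathbb{P}^n(\bF_q)$ and $\bF_q^{n+1}$,'' \emph{J. London Math. Soc.}, vol.~61, pp.~58--80, 2000.

\bibitem{ks} T.~Kaufman and M.~Sudan, ``Algebraic property testing: The role of invariance,'' in \emph{Proc. STOC}, 2008.

\bibitem{lp} B.~Lovitz and F.~Petrov, ``A generalization of Kruskal's theorem on tensor decomposition,'' \emph{Forum Math. Sigma}, vol.~11, e27, 2023.

\end{thebibliography}

\appendices

\section{Proof of Lemma \ref{lem:base}}\label{app:base}

Let $z$ and $z'$ be the unit vectors of two keys.

\emph{Degree one.} If $q\ge3$, or if $q=2$ and $K$ is even, choose nonzero $c,c'\in\bF_q$ with $c+c'=K$ in $\bF_q$. Add to the inputs the points $(z+\sum_k e_k)/c$ and $-z/c'$, with weights $-c$ and $-c'$. Both the weights and the weighted points sum to zero, so this is a design of degree $1$ with $K+2$ points. If $q=2$ and $K$ is odd, add instead $z+\sum_k e_k$, $z'$ and $z+z'$, each with weight $1$. This proves the second assertion, and case (i) for $r=1$.

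\emph{Chains of lines.} Let $T\subseteq\bF_q$ have $r+2$ elements, including $0$, $1$ and a third element $t_*$. Scale the weights \eqref{eq:interp} so that $\mu(t_*)=1$. For each $k$, choose an ordering $(t_k^-,t_k^+)$ of $\{0,1\}$. Starting from $P_0=z$, define
\begin{align*}
\ell_k(t)=e_k+\frac{t-t_*}{t_k^--t_*}\,(P_{k-1}-e_k),\qquad P_k=\ell_k(t_k^+).
\end{align*}
Then $\ell_k(t_*)=e_k$ and $\ell_k(t_k^-)=P_{k-1}$. By induction, $\ell_k(t)$ has a nonzero key part whenever $t\ne t_*$.

For each $k$, the points $\ell_k(t)$ with weights $\mu(t)$ annihilate degree at most $r$. Hence so does the union of these $K$ families. If
\begin{align}\label{eq:cancel}
\mu(t_k^+)+\mu(t_{k+1}^-)=0\qquad\text{for }1\le k<K,
\end{align}
we may delete both copies of each of $P_1,\dots,P_{K-1}$. This leaves a design with $K(r+2)-2(K-1)=rK+2$ points.

In case (ii), take any such $T$ and alternate the orderings, so that $t_{k+1}^-=t_k^+$. Then \eqref{eq:cancel} holds because the characteristic is two.

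In case (i) with $2\le r\le q-3$, take $(t_k^-,t_k^+)=(0,1)$ for all $k$. By \eqref{eq:interp}, the condition $\mu(0)+\mu(1)=0$ is equivalent to
\begin{align*}
\prod_{t\in T\setminus\{0,1\}}(1-t^{-1})=1 .
\end{align*}
The map $t\mapsto1-t^{-1}$ permutes $\bF_q\setminus\{0,1\}$. We therefore need $r$ distinct elements of this set with product $1$. The elements other than $-1$ form $(q-3)/2$ pairs $\{y,y^{-1}\}$. If $r$ is even, take $r/2$ pairs. If $r$ is odd, then $3\le r\le q-4$, so $q\ge7$. For a primitive element $\gamma$, the elements $-1,\gamma,-\gamma^{-1}$ are distinct, differ from $1$, and have product $1$. They meet at most two pairs. At least $(q-7)/2\ge(r-3)/2$ pairs remain, and we add $(r-3)/2$ of them.

\emph{Parallel lines.} It remains to treat $r=q-1$, with $q$ and $K$ even. If $h$ has degree at most $q-1$, then $\sum_{t\in\bF_q}h(x+tu)=-h_{q-1}(u)$, where $h_{q-1}$ is the homogeneous part of degree $q-1$. This does not depend on $x$. In characteristic two, a pair of parallel lines with all weights $1$ therefore annihilates degree at most $q-1$.

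Put $P_0=z$. For $1\le j\le K/2$, put $u_j=P_{j-1}-e_{2j-1}$ and $P_j=e_{2j}+u_j$, and take the lines through $e_{2j-1}$ and $e_{2j}$ with direction $u_j$. The key coordinate of $u_j$ is $1$, so all their points except the inputs have nonzero key parts. For $1\le j<K/2$, the point $P_j$ lies in pairs $j$ and $j+1$, and its two copies cancel. The number of remaining points is $qK-2(K/2-1)=rK+2$. \qed

\section{Proof of Lemma \ref{lem:key}}\label{app:key}

In this proof, a function \emph{has degree at most $j$} if it is an $\overline\bF$-linear combination of functions $h:\bF^R\to\bF$ with $\deg_q h\le j$. Both hypotheses extend to such functions, by expanding their coefficients in a basis of $\overline\bF$ over $\bF$.

Choose affine functions $\phi_i:\bF^R\to\bF$ whose common zero set is the affine span of $D$. Choose $\theta_i\in\overline\bF$ linearly independent over $\bF$, and put
\begin{align*}
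\zeta=\sum_i\theta_i\phi_i .
\end{align*}
Then $\zeta$ is zero on $D$ and nowhere zero on $W$. Each function $\zeta^{q^l}=\sum_i\theta_i^{q^l}\phi_i^{q^l}$ has degree at most one, so $\zeta^s$ has degree at most $s_q(s)$. Here $\zeta^0=1$. Since $s_q(s+1)\le s_q(s)+1$, every integer $s$ with $0\le s<w_j-1$ has digit sum less than $j$. Hence
\begin{align}\label{eq:deg}
\zeta^s\text{ has degree at most }j-1\qquad\text{for }0\le s\le w_j-2 .
\end{align}
Finally, choose affine functions $h_1=1,h_2,\dots,h_n$ whose restrictions to $D$ are linearly independent.

(a) We show that the functions
\begin{align}\label{eq:family}
\zeta^sh_k\quad(1\le s<w_j,\ k\in[n]),\qquad\qquad \zeta^s\quad(w_j\le s<w_{j+1})
\end{align}
are linearly independent on $W$. Their number is the claimed bound.

Suppose that $\sum_{1\le s<w_{j+1}}\zeta^su_s=0$ on $W$ is a nontrivial relation. Here each $u_s$ is a combination of the $h_k$, and $u_s$ is constant for $s\ge w_j$. Let $s_0\ge1$ be the least index with $u_{s_0}\ne0$, and put
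\begin{align*}
H=\sum_{s\ge s_0}\zeta^{s-s_0}u_s .
\end{align*}
Since $\zeta$ is nowhere zero on $W$, the function $H$ vanishes on $W$. A term with $s<w_j$ has $s-s_0\le w_j-2$, so its degree is at most $(j-1)+1$ by \eqref{eq:deg}. Any other term has $s-s_0\le w_{j+1}-2$ and constant $u_s$, so its degree is also at most $j$. By hypothesis, $H$ vanishes on $D$. But $H=u_{s_0}$ on $D$, which contradicts the choice of the $h_k$.

(b) Let $\lambda$ be the given weights. Suppose that $H$ has degree at most $d-1$ and vanishes on $W$. For $x\in D$, choose an affine function $u$ that is $1$ at $x$ and $0$ on the rest of $D$. Since $\lambda$ annihilates $Hu$, we get $\lambda(x)H(x)=0$. Thus the hypothesis of (a) holds with $j=d-1$.

Put $Q=w_d-w_{d-1}$. The functions \eqref{eq:family}, for $j=d-1$, are independent on $W$ and zero on $D$. Adding $h_1,\dots,h_n$, we find that
\begin{align*}
\zeta^sh_k\quad(0\le s<w_{d-1},\ k\in[n]),\qquad\qquad \zeta^s\quad(w_{d-1}\le s<w_d)
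\end{align*}
are independent on $D\cup W$. They span a space $E$ of dimension $w_{d-1}n+Q$. The functions $\zeta^t$ with $0\le t<Q$ are among them, and span a space $E'$ of dimension $Q$.

The bilinear form $\langle u,u'\rangle=\sum_x\lambda(x)u(x)u'(x)$ on $\overline\bF^{\,D\cup W}$ is nondegenerate. We claim that $E$ and $E'$ are orthogonal. Let $0\le t<Q$. If $s<w_{d-1}$, then $s+t\le w_d-2$, so $\zeta^{s+t}h_k$ has degree at most $d$. If $s<w_d$, then $s+t\le w_d+Q-2\le w_{d+1}-2$, so $\zeta^{s+t}$ has degree at most $d$. All these products are annihilated, which proves the claim. Therefore
\begin{align*}
n+|W|\ge\dim E+\dim E'=w_{d-1}n+2Q ,
\end{align*}
as required. \qed

\section{Proof of Lemma \ref{lem:type}}\label{app:type}

Write $x\cdot Y=(\langle x,y_1\rangle,\dots,\langle x,y_m\rangle)$, where $y_t\in\bF^R$ and $\langle x,y\rangle=\sum_i x_iy_i$. The left side of \eqref{eq:valid} is a polynomial in the coordinates of the $y_t$, with all individual degrees less than $|\bF|$. It vanishes everywhere, so it is the zero polynomial. Distinct monomials of $g$ contribute terms of distinct multidegrees in $(y_1,\dots,y_m)$. Hence, for each monomial of $g$, with exponents $n_1,\dots,n_m$,
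\begin{align}\label{eq:extract}
\sum_x\lambda(x)\prod_t\langle x,y_t\rangle^{n_t}=0
\end{align}
as a polynomial in the $y_t$.

Let $n_{t,j}$ be the base-$p$ digits of $n_t$. Then
\begin{align*}
\langle x,y_t\rangle^{n_t}=\prod_j\Big(\sum_i x_i^{p^j}y_{t,i}^{p^j}\Big)^{n_{t,j}} .
\end{align*}
Expanding amounts to choosing, for each pair $(t,j)$, a multiset of $n_{t,j}$ indices $i$. Since $n_{t,j}<p$, all the multinomial coefficients are nonzero in $\bF$. By uniqueness of base-$p$ expansions, distinct choices give distinct monomials in the $y_t$. So \eqref{eq:extract} shows that $\lambda$ annihilates every product that has $\sum_t n_{t,j}$ factors of the form $x_i^{p^j}$ for each $j$. These products span $\cL^\tau$, where $\tau$ is the type of the monomial.

Finally, $x_i^{p^{j+1}}$ is a product of $p$ copies of $x_i^{p^j}$. Thus $\cL^{\tau'}\subseteq\cL^\tau$ whenever $\tau'$ is obtained from $\tau$ by a merge. \qed

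\section{Proof of Lemma \ref{lem:cyclic}}\label{app:cyclic}

\emph{Balancing the type.} Let $M$ be a monomial attaining $d^\circ(g)$, and let $\tau$ be its type. Raising $M$ to the $p$th power shifts the digits of its exponents cyclically. The degrees of the powers $M^{p^j}$ are therefore the numbers
\begin{align*}
\Delta_i=\sum_{l=0}^{e-1}\tau_{i+l}\,p^l,\qquad 0\le i<e,
\end{align*}
and each is at least $A(|\bF|-1)$. A merge at $j$ leaves $\Delta_i$ unchanged unless $i\equiv j+1\pmod e$.

Put $b=A(p-1)$. As long as some $\tau_j\ge b+p$, merge at $j$. The process stops, since $\sum_j\tau_j$ decreases, and at the end every entry is at most $b+p-1$. We claim that every entry is then at least $b$.

Suppose that $\tau_j<b$ at the end. After a merge at $j$, that entry is at least $b$ and stays so. Hence no merge at $j$ took place, and $\Delta_{j+1}$ has its initial value. But
\begin{align*}
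\Delta_{j+1}\le(b+p-1)\sum_{l=0}^{e-2}p^l+(b-1)p^{e-1}=A(|\bF|-1)-1,
\end{align*}
a contradiction. By Lemma \ref{lem:type}, any valid linear scheme thus annihilates $\cL^\tau$ for a type $\tau$ with all entries at least $A(p-1)$.

\emph{Counting workers.} Take a private linear scheme that is valid for $g$. Discard the workers with $v_i=0$, since every function in $\cL^\tau$ vanishes at $0$. Let $\zeta$ be a linear form in the key coordinates, and let $\eta$ be a linear form in all the coordinates. Choose the coefficients of each in $\overline\bF$, linearly independent over $\bF$. Then $\eta$ is nonzero at every input and every worker. The ratio $\xi=\zeta/\eta$ is zero at the inputs and nonzero at the workers. Both $\zeta^{p^i}$ and $\eta^{p^i}$ belong to $\cL_i$.

Put $n=Ae$. Among the factors of a product in $\cL^\tau$, reserve $p-1$ factors from $\cL_i$ for each level $i=0,\dots,n-1$, and list them in order of level. There are at least two reserved factors, because $p^n>4$. Fill the factors as follows:
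\begin{itemize}
\item the last two reserved factors, of levels $i_1$ and $i_2$, are $x_k^{p^{i_1}}$ and $x_l^{p^{i_2}}$, with $k,l\in[K]$;
\item each other reserved factor, of level $i$, is either $\zeta^{p^i}$ or $\eta^{p^i}$;
\item each unreserved factor from $\cL_j$, where $0\le j<e$, is $\eta^{p^j}$.
\end{itemize}
The product equals $\eta^{c}\,\xi^s\,x_k^{p^{i_1}}x_l^{p^{i_2}}$ for a fixed integer $c$. The exponent $s$ can be any integer with $0\le s<L$, where $L=2^{n-2}$ if $p=2$, and $L=(p-2)p^{n-1}$ otherwise. In both cases $L\ge|\bF|^A/4$. We have
\begin{align}\label{eq:moments}
\sum_x\lambda(x)\,\eta(x)^{c}\,\xi(x)^s\,x_k^{p^{i_1}}x_l^{p^{i_2}}=0\qquad(0\le s<L;\ k,l\in[K]).
\end{align}

We claim that the $LK$ functions $\xi^sx_k^{p^{i_1}}$ are independent on the workers. Given a nontrivial relation, divide it by the lowest power of $\xi$ that occurs. This gives a function $H=\sum_{0\le s<L}\sum_k\gamma_{s,k}\,\xi^sx_k^{p^{i_1}}$ that vanishes on the workers, with $\gamma_{0,l}\ne0$ for some $l$. By \eqref{eq:moments},
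\begin{align*}
0=\sum_x\lambda(x)\,\eta(x)^{c}\,H(x)\,x_l^{p^{i_2}}=\eta(e_l)^{c}\,\gamma_{0,l},
\end{align*}
which is impossible. Hence $N\ge LK\ge|\bF|^AK/4$. \qed

\end{document}
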